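# A Short Proof for the Algebraic Observer of a Self-Sensing Active Magnetic Bearing, with a Corrected Convergence Claim

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zarina, Martyukhova, Bobtsov and Ortega proposed an algebraic flux observer for a self-sensing active magnetic bearing, together with asymptotic observers for flux, position and momentum. We give a short proof of their main result, in which two differentiations replace seven applications of the Swapping Lemma. Their two flux claims are obtained in full, under their convention that the filter transient is neglected. For bounded flux and position, we also prove the flux convergence criterion with the transient retained. Their claim on position and momentum is false as stated. We prove it when flux and position are bounded and the flux eventually stays away from zero, and we show that neither condition can be dropped. Under the original hypotheses we give a necessary and sufficient condition for its conclusion.

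**Keywords:** algebraic observers | flux observers | self-sensing active magnetic bearings

## 1 Introduction

An active magnetic bearing (AMB) holds a rotor without contact, and its controller needs the rotor position. A self-sensing bearing recovers this position from coil currents and voltages, which is a state observation problem [2]. Early solutions used a linearized model [3].

Nonlinear designs exploit two facts: the derivative of the flux is measured, and the flux satisfies a quadratic constraint that does not involve the position. Pyrkin et al. [4] used these facts to derive a linear regression for the flux in a class of systems that includes two-coil magnetic levitation. Following [5], Zarina et al. [1] obtained two linear equations for the AMB flux by means of the Swapping Lemma [6]. Solving them gives their Algebraic Swapping Lemma Observer (ASLO), from which they derive an asymptotic version (A-ASLO). Algebraic observers for state-affine systems were later developed in [7, 8]. In [8] a different observer, based on a Riccati equation, is applied to the same bearing.

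This paper gives a simpler proof of [1, Proposition 1], which consists of three claims, C1–C3. The proof in [1] applies the Swapping Lemma seven times for C1. For C3 it treats an exact flux estimate and omits the perturbation argument. Here C1 follows by differentiating the residuals of the two linear equations, and C2 by integrating a scalar equation. Claim C3 follows from one identity that is valid for every flux estimate.

That identity also reveals that C3 needs more than is assumed in [1]. **As stated there, C3 is false**, even for a periodic trajectory with the rotor at rest. We prove C1 and C2 as they are meant in [1], with the filter transient neglected. We prove C3 for bounded flux and position, with the flux eventually bounded away from zero. Without these conditions, we characterize exactly when its conclusion holds.

The tools are not new. Showing that a residual obeys a stable linear equation is the classical Luenberger argument. It is used for motors in [9, 10] and for the Riccati observer in [8, Proposition 2]. The quadratic constraint appears in [4, eq. (33)]. Multiplication by the adjugate and the condition $\Delta\notin\mathcal L_2$ come from dynamic regressor extension and mixing (DREM) [11]. Our contribution is the resulting short proof for the observer of [1] and the correction of its third claim.

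Section 2 recalls the model and Section 3 states the results. Section 4 contains two counterexamples and Section 5 concludes. Appendix A recalls an elementary fact on linear systems. The whole proof of the main result is in Appendix B, and two complements are proved in Appendix C.

**Notation.** $|\cdot|$ is the Euclidean norm, $\operatorname{adj}$ is the adjugate, and $\mathcal L_2=\mathcal L_2[0,\infty)$. Estimation errors are written $\tilde x:=\hat x-x$. Limits are taken as $t\to\infty$, and $f\sim g$ means $f/g\to1$.

## 2 Problem Formulation

### 2.1 Mathematical model

The single-axis AMB of [1, 2] has fluxes $\phi\in\mathbb R^2$, position $q$, momentum $\mathfrak p$, voltages $u\in\mathbb R^2$ and currents $y\in\mathbb R^2$. They satisfy

$$
\begin{aligned}
\dot\phi&=\tfrac1N(u-Ry), & \dot q&=\tfrac1m\mathfrak p, \qquad \dot{\mathfrak p}=\tfrac N{c_1}(\phi_1^2-\phi_2^2),\\
y_1&=\tfrac2{c_1}(c_2-q)\phi_1, & y_2&=\tfrac2{c_1}(c_2+q)\phi_2,
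\end{aligned}\tag{1}
$$

where $R,N,m,c_1,c_2$ are known positive constants. We consider any solution on $[0,\infty)$ with locally integrable input. Differential equations are understood almost everywhere.

### 2.2 Formulation of the observation problem

Only $u$ and $y$ are measured. The first goal is to express $\phi(t)$ algebraically through these signals and the outputs of the filter

$$
\mathcal F(p)=\frac{\lambda}{p+\lambda},\qquad \lambda>0,\qquad p=\frac d{dt}.\tag{2}
$$

Thus $v=\mathcal F[g]$ means $\dot v=\lambda(g-v)$. The second goal is to estimate $(\phi,q,\mathfrak p)$ asymptotically.

In [1, footnote 3] the filter transient is neglected. Below, this transient is an explicit signal $r$, and neglecting it means taking $r\equiv0$.

## 3 Main Result

Put $k:=4c_2/c_1$ and $z:=\operatorname{col}(z_1,z_2):=(u-Ry)/N$, so that $z=\dot\phi$. The dynamic extension of [1], with terms grouped by linearity, is

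$$
\begin{aligned}
w_1&=\mathcal F\big[y_2+\tfrac k\lambda z_2\big], & w_2&=\mathcal F\big[y_1+\tfrac k\lambda z_1\big],\\
w_3&=w_1-y_2, & w_4&=w_2-y_1,\\
w_5&=\mathcal F[w_3], & w_6&=\mathcal F[w_4],\\
w_7&=\mathcal F\big[\tfrac1\lambda(z_1w_1+z_2w_2)\big], & w_8&=\mathcal F\big[w_7+\tfrac1\lambda(z_1w_5+z_2w_6)\big].
\end{aligned}\tag{3}
$$

Define the measurable signals

$$
\mathcal A:=\begin{bmatrix}w_3&w_4\\ w_5&w_6\end{bmatrix},\quad
\mathcal B:=\begin{bmatrix}w_7\\ w_8\end{bmatrix},\quad
\Delta:=\det\mathcal A,\quad
\mathcal Y:=\operatorname{adj}(\mathcal A)\mathcal B=\begin{bmatrix}w_6w_7-w_4w_8\\ w_3w_8-w_5w_7\end{bmatrix}.
$$

The following two conditions are not in [1]. In Proposition 1 they are used only for C3.

- **A1** The signals $\phi$ and $q$ are bounded.
- **A2** There is $\delta>0$ such that $|\phi(t)|\ge\delta$ for all sufficiently large $t$.

They hold, for instance, when the rotor stays in the air gap and the flux is bounded with a persistent bias.

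**Proposition 1.** Consider the system (1) with the dynamic extension (3).

**C1** For any initial state of the filters, the residual $r:=\mathcal A\phi-\mathcal B$ is the transient

$$
r(t)=e^{-\lambda t}\operatorname{col}\big(r_1(0),\ r_2(0)+\lambda t\,r_1(0)\big).\tag{4}
$$

If $r\equiv0$, then at every $t\ge0$ with $\Delta(t)\neq0$,

$$
\phi(t)=\frac{\mathcal Y(t)}{\Delta(t)}.\tag{5}
$$

**C2** Let $r\equiv0$ and $\gamma_1,\gamma_2>0$, and consider the flux observer

$$
\dot{\hat\phi}_i=z_i-\gamma_i\Delta^2\hat\phi_i+\gamma_i\Delta\mathcal Y_i,\qquad i=1,2.\tag{6}
$$

Its error is

$$
\tilde\phi_i(t)=\tilde\phi_i(0)\exp\Big(-\gamma_i\int_0^t\Delta^2(s)\,ds\Big).\tag{7}
$$

Hence, apart from the trivial case $\tilde\phi(0)=0$, in which $\tilde\phi\equiv0$,

$$
\Delta\notin\mathcal L_2\iff\tilde\phi\to0 .
$$

**C3** Let $r\equiv0$ and $l_1,l_2>0$, and assume $\hat\phi(t)\ne0$ for all $t\geq 0$. Consider the mechanical observer

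$$
\dot{\hat q}=\frac{\hat{\mathfrak p}}m-l_1\hat q+l_1\frac{z_3}{z_4},\qquad
\dot{\hat{\mathfrak p}}=\frac N{c_1}(\hat\phi_1^2-\hat\phi_2^2)-l_2\hat q+l_2\frac{z_3}{z_4},\tag{8}
$$

where

$$
z_3:=\frac{2c_2}{c_1}(\hat\phi_1^2-\hat\phi_2^2)+y_2\hat\phi_2-y_1\hat\phi_1,\qquad z_4:=\frac2{c_1}|\hat\phi|^2 .
$$

If A1 and A2 hold, then

$$
\Delta\notin\mathcal L_2\implies(\tilde q,\tilde{\mathfrak p})\to0 .
$$

**Remark 1.** We have corrected two misprints in the statement of [1]. Its equation (5b) has a minus sign before the term in $\mathcal F[z_1]$, and the last term of its equation (8b) has $l_1$ in place of $l_2$. The proof in [1] works with the versions used here.

**Remark 2.** If all filters start at zero, then $r(0)=\operatorname{col}(-k\phi_1(0)\phi_2(0),\,0)$, by (B1) below. So $r\equiv0$ holds exactly when one coil starts with zero flux. Some convention on the transient is unavoidable, since (5) fails wherever $r(t)\ne0$.

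The next result retains the transient. It also determines what happens without A1 and A2. Define the errors in the reconstructed position and force:

$$
d_1:=\frac{z_3}{z_4}-q,\qquad d_2:=\frac N{c_1}\big[(\hat\phi_1^2-\hat\phi_2^2)-(\phi_1^2-\phi_2^2)\big].\tag{9}
$$

**Proposition 2.** Let the initial state of the filters be arbitrary.

**C4** Under A1, $\Delta\notin\mathcal L_2$ if and only if $\tilde\phi\to0$ for every $\hat\phi(0)$. Moreover, C3 remains true without the assumption $r\equiv0$.

**C5** Assume only that $\hat\phi(t)\neq0$ for all $t\geq0$. Then $(\tilde q,\tilde{\mathfrak p})\to0$ if and only if $\mathcal F[d_1]\to0$ and $\mathcal F[d_2]\to0$.

## 4 Counterexamples

We show that C3 fails if either A1 or A2 is removed. The proofs of Propositions 1 and 2 do not depend on this section.

In both examples we prescribe a smooth trajectory with $\phi_1^2=\phi_2^2$ and constant momentum. The input $u=N\dot\phi+Ry$ makes it a solution of (1). We take $\phi(0)=0$ and start all filters at zero, so that $r\equiv0$ and $\mathcal F[z]=\lambda(1-\mathcal F)[\phi]$. With $\eta:=k\phi-y$, this gives

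$$
w_3=(1-\mathcal F)[\eta_2],\qquad w_4=(1-\mathcal F)[\eta_1].\tag{10}
$$

We also take $\phi_1\ge0$ and $\hat\phi(0)=\operatorname{col}(1,0)$. By (7), $\tilde\phi_2\equiv0$ and $\tilde\phi_1>0$. Hence $\hat\phi_1(t)>0$ for all $t$, and the nonvanishing hypothesis of [1] is satisfied.

### 4.1 Condition A2 cannot be dropped

The parameters and gains are arbitrary. Let $\beta\ge0$ be smooth and not identically zero. Assume it vanishes for $t\le0$ and on $[1,3]$, and is $3$-periodic for $t\ge0$. Writing $g_-(t):=g(t-1)$ for any signal $g$, set

$$
\phi_1=\beta+\beta_-,\qquad\phi_2=\beta-\beta_-,\qquad q=\mathfrak p=0 .
$$

Since $\beta\beta_-=0$, we have $\phi_1^2=\phi_2^2$. The trajectory is periodic, so A1 holds.

We first check that $\Delta\notin\mathcal L_2$. Here $\eta=\frac k2\phi$. With $g:=(1-\mathcal F)[\beta]$ and $h:=\mathcal F[g]$, equation (10) gives

$$
\Delta=\tfrac{k^2}2\,(g\,h_--g_-h).
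$$

Let $t\in I_n:=[3n+2,3n+3]$. On $[t-1,t]$ we have $\beta=0$, so $\dot g=-\lambda g$ and $\dot h=\lambda(g-h)$ there. Thus, at time $t$, $g=e^{-\lambda}g_-$ and $h=e^{-\lambda}(h_-+\lambda g_-)$. It follows that

$$
\Delta(t)=-\tfrac{k^2}2\lambda e^{-\lambda}g_-^2(t),\qquad
|g_-(t)|=\mathcal F[\beta](t-1)\ge\lambda e^{-2\lambda}\int_0^1\beta(s)\,ds>0 .
$$

The bound does not depend on $n$, so $\Delta\notin\mathcal L_2$.

On $I_n$ we have $y=0$ and $\hat\phi_2=0$, so $z_3/z_4=c_2$. Integrating the first equation of (8) gives

$$
\hat q(3n+3)-\hat q(3n+2)-\int_{I_n}\Big(\frac{\hat{\mathfrak p}}m-l_1\hat q\Big)dt=l_1c_2>0 .
$$

If $(\tilde q,\tilde{\mathfrak p})=(\hat q,\hat{\mathfrak p})$ tended to zero, so would the left side, which is impossible. This disproves C3 as stated in [1].

### 4.2 Condition A1 cannot be dropped

Let $f\ge0$ be smooth, zero near $t=0$, and equal to $t^{3/4}$ for $t\ge1$. Set $\phi_1=\phi_2=f$, $q=t$ and $\mathfrak p=m$. Then A2 holds. With $h:=tf$ we have $\eta_1=\frac2{c_1}(c_2f+h)$ and $\eta_2=\frac2{c_1}(c_2f-h)$.

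Write $\Delta=(w_3-w_5)w_6-(w_4-w_6)w_5$. Using (10) and $1-\mathcal F=\mathcal Fp/\lambda$, we obtain

$$
\Delta=\frac{8c_2}{c_1^2\lambda^3}\Big(\mathcal F^2[\ddot f]\,\mathcal F^2[\dot h]-\mathcal F^2[\ddot h]\,\mathcal F^2[\dot f]\Big).
$$

By l'Hôpital's rule, $g\sim ct^\mu$ implies $\mathcal F[g]\sim ct^\mu$ for continuous $g$ and $c\neq0$. The two products are therefore asymptotic to $-\frac{21}{64}t^{-1/2}$ and $\frac{63}{64}t^{-1/2}$. Hence $\Delta\sim-Ct^{-1/2}$ with $C=21c_2/(2c_1^2\lambda^3)$, and $\Delta\notin\mathcal L_2$.

By (7), $\tilde\phi_1=t^{-\gamma_1C^2+o(1)}$. If $\gamma_1C^2<3/4$, then

$$
d_2=\frac N{c_1}(2f+\tilde\phi_1)\tilde\phi_1\to\infty .
$$

So $\mathcal F[d_2]\to\infty$, and by C5 the mechanical error does not tend to zero.

## 5 Conclusions and Future Work

The flux claims of [1] follow from the linear equation satisfied by one residual, which also gives the neglected transient explicitly. The claim on position and momentum holds under A1 and A2, and can fail if either is removed.

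Two questions remain for future work:

- Which conditions on the plant alone imply the criterion C5 when the flux vanishes at isolated times?
- Can (8) be modified so that it converges when the flux vanishes on intervals, as in Section 4.1?

## Appendix A: Stable Linear Systems

Let $\dot\xi=M\xi+d$, with $M$ Hurwitz and $d$ continuous. If $d$ is bounded, so is $\xi$, and if $d\to0$, then $\xi\to0$. Indeed, variation of constants gives $c,\mu>0$ such that

$$
|\xi(t)|\le ce^{-\mu(t-T)}|\xi(T)|+\frac c\mu\sup_{s\ge T}|d(s)|,\qquad t\ge T\ge0 .
$$

## Appendix B: Proof of Proposition 1

### B.1 Proof of claim C1

The output equations in (1) give

$$
y_2\phi_1+y_1\phi_2=k\phi_1\phi_2.\tag{B1}
$$

Hence the two components of the residual are

$$
r_1=w_1\phi_1+w_2\phi_2-k\phi_1\phi_2-w_7,\qquad r_2=w_5\phi_1+w_6\phi_2-w_8 .
$$

Differentiate, using $\dot\phi=z$, and read off each bracket from (3):

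$$
\begin{aligned}
\dot r_1&=\underbrace{(\dot w_1-kz_2)}_{-\lambda w_3}\phi_1+\underbrace{(\dot w_2-kz_1)}_{-\lambda w_4}\phi_2-\underbrace{(\dot w_7-z_1w_1-z_2w_2)}_{-\lambda w_7}=-\lambda r_1,\\[4pt]
\dot r_2&=\underbrace{\dot w_5}_{\lambda(w_3-w_5)}\phi_1+\underbrace{\dot w_6}_{\lambda(w_4-w_6)}\phi_2-\underbrace{(\dot w_8-z_1w_5-z_2w_6)}_{\lambda(w_7-w_8)}=\lambda(r_1-r_2).
\end{aligned}
$$

This proves (4). Multiplying the definition of $r$ by $\operatorname{adj}(\mathcal A)$ gives

$$
\Delta\phi-\mathcal Y=\operatorname{adj}(\mathcal A)\,r,\tag{B2}
$$

and (5) follows when $r\equiv0$. ∎

### B.2 Proof of claim C2

By (B2), $\mathcal Y=\Delta\phi$. So (6) becomes $\dot{\tilde\phi}_i=-\gamma_i\Delta^2\tilde\phi_i$, whose solution is (7). The exponential in (7) tends to zero exactly when $\Delta\notin\mathcal L_2$. ∎

### B.3 Proof of claim C3

Subtracting (1) from (8) gives, for $\xi:=\operatorname{col}(\tilde q,\tilde{\mathfrak p})$,

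$$
\dot\xi=M\xi+d,\qquad M:=\begin{bmatrix}-l_1&1/m\\-l_2&0\end{bmatrix},\qquad d:=\begin{bmatrix}l_1d_1\\ l_2d_1+d_2\end{bmatrix}.\tag{B3}
$$

The matrix $M$ is Hurwitz, since its characteristic polynomial is $s^2+l_1s+l_2/m$. Substituting the output equations into $z_3$ gives

$$
d_1=\frac{(c_2-q)\hat\phi_1\tilde\phi_1-(c_2+q)\hat\phi_2\tilde\phi_2}{|\hat\phi|^2}.
$$

By the Cauchy–Schwarz inequality, applied to this identity and to $d_2$ in (9),

$$
|d_1|\le(c_2+|q|)\frac{|\tilde\phi|}{|\hat\phi|},\qquad |d_2|\le\frac N{c_1}|\hat\phi+\phi|\,|\tilde\phi| .
$$

If $\Delta\notin\mathcal L_2$, then $\tilde\phi\to0$ by C2, and so $|\hat\phi|\ge\delta/2$ eventually by A2. With A1 this gives $d\to0$. Appendix A yields $\xi\to0$. ∎

## Appendix C: Proof of Proposition 2

### C.1 Proof of claim C4

Under A1 the output $y$ is bounded. The signal $\sigma:=w_1-k\phi_2$ satisfies $\dot\sigma=-\lambda\sigma+\lambda(y_2-k\phi_2)$, so it is bounded by Appendix A. Hence $w_3$ and $w_5$ are bounded, and by symmetry so are $w_4$ and $w_6$. By (4), it follows that $\varepsilon:=\operatorname{adj}(\mathcal A)r\in\mathcal L_2$.

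The rest is a standard estimate for DREM estimators. From (6) and (B2),

$$
\dot{\tilde\phi}_i=-\gamma_i\Delta^2\tilde\phi_i-\gamma_i\Delta\varepsilon_i,
\qquad\text{so}\qquad
\frac d{dt}\tilde\phi_i^2\le-\gamma_i\Delta^2\tilde\phi_i^2+\gamma_i\varepsilon_i^2 .
$$

Therefore, for $t\ge T$,

$$
\tilde\phi_i^2(t)\le\tilde\phi_i^2(T)\exp\Big(-\gamma_i\int_T^t\Delta^2\,ds\Big)+\gamma_i\int_T^\infty\varepsilon_i^2\,ds .
$$

If $\Delta\notin\mathcal L_2$, let $t\to\infty$ and then $T\to\infty$ to obtain $\tilde\phi\to0$.

Conversely, the difference of two solutions of (6) obeys (7). If $\Delta\in\mathcal L_2$, two distinct solutions therefore cannot both have errors tending to zero.

Finally, Section B.3 uses $r\equiv0$ only to obtain $\tilde\phi\to0$, so its argument still applies. ∎

### C.2 Proof of claim C5

Criteria of this kind for perturbed stable systems are classical; see [12]. We give a direct argument. Equation (B3) holds whenever $\hat\phi$ does not vanish. Put $\zeta:=\mathcal F[d]$ and $\chi:=\xi-\zeta/\lambda$. Then $\dot\chi=M\xi+\zeta$, which can be written in two ways:

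$$
\dot\chi=M\chi+\big(\mathbf I_2+M/\lambda\big)\zeta=-\lambda\chi+\big(M+\lambda\mathbf I_2\big)\xi .
$$

By Appendix A, if either $\zeta$ or $\xi$ tends to zero, then so does $\chi$, and hence so does the other. Since $l_1>0$, we have $\zeta\to0$ exactly when $\mathcal F[d_1]\to0$ and $\mathcal F[d_2]\to0$. ∎
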